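# Universal Computation in Globally Coupled Spiking Neurons with Nearly Linear Partial Reset

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial reset lets a neuron remember how far it was driven above threshold. We ask what a homogeneous all-to-all network can do with this memory. For the convex logarithmic rise function, the network is exactly a one-dimensional lattice along its firing order, with interactions confined to avalanches. We prove that it can simulate any one-way cellular automaton from open sets of initial states. The reset is designed for the automaton, but its slope can be kept arbitrarily close to the constant $c_*$ at which small clusters lose stability in large networks. One reset profile serves all large sizes $N$ in an arithmetic progression and provides a number of cells proportional to $N$. Suitable profiles also give extensive entropy or a PSPACE-hard prediction problem. If the slope is bounded away from $c_*$, all orbits with bounded avalanches in large networks settle down.

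---

The computational power of a spiking network is usually attributed to its wiring. With suitable weights and delays, spiking neurons simulate Turing machines [1], and predicting designed neural circuits is PSPACE-hard [2]. Symmetric networks with delayed pulses perform logic operations when external inputs break the symmetry [3]. Transients and periods that grow exponentially with network size have been found numerically after random removal of links, whereas the corresponding fully connected network quickly reaches a splay state [4].

Identical one-dimensional neurons with instantaneous all-to-all excitation have none of these resources. Kirst, Geisel and Timme [5] equipped such neurons [6] with a *partial reset*, which retains a fraction $c$ of the supra-threshold input. They found that increasing $c$ destabilizes clusters in order of decreasing size. Kirst and Timme [7] extended the stability analysis to nonlinear resets and also observed irregular dynamics in simulations. These studies ask whether the retained differences between neurons grow or decay. Can the network also process them?

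In this Letter we show that it can process them in any prescribed local way. For the logarithmic rise function of [5], a suitable and arbitrarily small change in the slope of one particular linear reset turns large networks into any given one-way cellular automaton. The rule resides in the reset shared by all neurons, and the data reside in the initial potentials. We also show that no other slope has this property while avalanches stay bounded.

Consider $N$ neurons with phases $\phi_i$, $\dot\phi_i=1$, and potentials $u_i=U_b(\phi_i)\in[0,1]$, where
$$U_b(\phi)=b^{-1}\ln\left(1+(e^b-1)\phi\right),\qquad b<0 .$$
A neuron that reaches $u=1$ spikes and raises all other potentials by $\tilde\varepsilon=\varepsilon/N$, with $0<\varepsilon<1$. Neurons pushed to or above threshold spike as well. When this avalanche ends, a member with potential $1+\tilde\varepsilon\zeta$ is reset to $\tilde\varepsilon\,r(\zeta)$. We call $\zeta$ its *overshoot* and assume $r(0)=0$ and $0\le r'\le1$. The linear reset is $r(\zeta)=c\zeta$.

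After an avalanche of size $a$, its members have $u\le(a-1)\tilde\varepsilon$ and all other neurons have $u\ge a\tilde\varepsilon$. The cyclic firing order is therefore preserved [7]. We number the spikes consecutively, by decreasing potential within an avalanche, so that spikes $k$ and $k+N$ come from the same neuron. A *round* consists of $N$ spikes. The first spike of an avalanche is its *leader*, and the others are *followers*.

By Eq. (10) of [5], the bifurcation point of every fixed cluster size tends, as $N\to\infty$, to
$$c_*=e^{b(1-\varepsilon)} .$$
Fix $b$, $\varepsilon$ and $0\le c_-<c_*<c_+\le1$. Call $r$ *admissible* if it is smooth and $c_-\le r'\le c_+$. We construct integers $M$ and $G$, depending only on these data, for which (A) and (B) below hold. Given integers $T$ and $m$, put
$$\Pi=MT+5,\qquad N=M+m\Pi,\qquad n=1+mT. \tag{1}$$
The *readout* $\Delta_i$ is $N$ times the time between spikes $i\Pi+2$ and $i\Pi+3$.

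**(A)** *Let $S_j(t+1)=F(S_j(t),S_{j+1}(t))$ be a cellular automaton with finite alphabet $\mathcal A$. There are an admissible $r$, an integer $T\geq5$, a number $\rho>0$ and disjoint compact sets $J_S\subset\mathbb R$, $S\in\mathcal A$, with the following property. For all large $m$ and every configuration $S(0)$ on the ring $\mathbb Z_n$, there is an initial state, with one neuron at threshold, whose avalanches have size at most $M$ and whose readouts satisfy*
$$\Delta_i\in J_{S_j(t)},\qquad j=iT \bmod n,\qquad t=\big\lfloor\lceil i/n\rceil/G\big\rfloor \tag{2}$$
*for all $i\ge1$. This remains true if each of the other initial potentials is changed by at most $\rho/N$.*

**(B)** *There are an admissible $r$, an integer $T$ and disjoint compact sets $J_1,J_2$ such that, for all large $m$, every finite word $Y_1Y_2\dots$ in $\{1,2\}$ is realized as $\Delta_i\in J_{Y_i}$ by some initial state.*

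**(C)** *Let $N$ be arbitrary. If $r'\ge c_*$ everywhere, then every orbit settles: its avalanches are eventually the same in every round, and its potentials, sampled once per round, converge. If $r'\le c$ everywhere with $0<c<c_*$, the same holds for every orbit whose avalanches have size at most $N\ln(c_*/c)/(|b|\varepsilon)$.*

In (A) the network holds $n\ge N/(M+1)$ cells and updates all of them in about $GT$ rounds, a number independent of $N$. In (B) the readout has topological entropy at least $(N/\Pi)\ln2$ per round.

One-way automata simulate nearest-neighbor automata up to rotation, by first forming pairs of adjacent symbols [8]. They can therefore run any Turing machine on $n$ tape cells. This has two consequences.

First, $M$ does not depend on the alphabet, so we may run a counter in an arbitrarily large base. For any $\gamma>1$ this gives an admissible $r$ and open sets of orbits that approach no periodic spike train with fewer than $\gamma^N$ spikes per period. Indeed, by (2), the number of spikes in such a period is also a period of the automaton.

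Second, we may run a fixed linear-space machine with a PSPACE-complete acceptance problem [9]. For rational $b$ and $\varepsilon$, the initial potentials constructed below follow from a finite table and an explicit formula, and $O(\log N)$ digits of each suffice. For one fixed admissible $r$ it is thus PSPACE-hard to decide, from the initial state, whether a given symbol is ever read out.

How can a network without spatial structure support local computation? We first identify a lattice hidden in the firing order. We then construct a periodic *carrier* solution, in which clusters pass neurons to one another, and encode the symbols in small deviations from it.

We begin with the lattice. Put
$$\beta=-b\tilde\varepsilon,\quad Q=e^{-\beta N}=e^{b\varepsilon},\quad \Lambda=1/c_*,\quad \mu=\Lambda-1,\quad \kappa=\frac{\mu}{1-Q}.$$
The variable $V=e^{-b(1-u)}$ falls from $e^{-b}$ to the threshold $1$ at constant speed $e^{-b}-1$, and each pulse multiplies it by $e^{-\beta}$ (cf. [6]). Let a clock $W$ advance at rate $(e^{-b}-1)e^{\beta k}$ while spike $k$ is the next to occur. Then $e^{\beta k}V+W$ is constant for each neuron between its resets. Let $X_k$ be this constant for the neuron about to emit spike $k$, and put $W_k=X_k-e^{\beta k}$.

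Spike $k$ occurs as soon as its predecessors have occurred and $W\ge W_k$. Hence *the leaders are exactly the strict records of the sequence $W_k$*. In an avalanche consisting of the spikes $L,\dots,E$, every member receives $E-L$ pulses, so that
$$e^{-\beta\zeta_k}=(X_k-W_L)e^{-\beta E},\qquad X_{k+N}=W_L+e^{-b}e^{\beta(E+1-r(\zeta_k))}. \tag{3}$$
This update is exact, and it involves no neuron outside the avalanche.

Write $X_k=e^{\beta k}(A+\beta x_k)$, where $A=(\Lambda e^\beta-Q)/(1-Q)=1+\kappa+O(\beta)$. Then (3) becomes invariant under shifts of the index:
$$\begin{aligned}
e^{-\beta\zeta_k}&=e^{-\beta(E-k)}(A+\beta x_k)-e^{-\beta(E-L)}(A-1+\beta x_L),\\
A+\beta x_{k+N}&=Qe^{-\beta(k-L)}(A-1+\beta x_L)+\Lambda e^{\beta(E+1-k-r(\zeta_k))}.
\end{aligned}$$
As in space-time representations of delay systems and spike trains [10,4], we regard spike $k+Nt$ as *site* $k$ in round $t$. Define its *lag* by $q_k(t)=x_{k+Nt}+\kappa k$, and write $\Lambda r(\zeta)=\zeta+h(\zeta)$. For bounded $x$ and bounded avalanches, expansion in $\beta$ gives, up to uniform errors $O(\beta)$,
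$$q_k'=q_k-(1-Q)q_L+\mu E-h(\zeta_k),\qquad \zeta_k=E-k+q_L-q_k. \tag{4}$$
A prime on a lattice variable denotes the next round. Similarly,
$$(W_k-W_L)/(\beta e^{\beta L})=q_k-q_L+O(\beta). \tag{5}$$

The limiting lattice is thus (4), with the records of $q$ as leaders. Let $w_k=q_L-q_k$ be the *slack* of a member of an avalanche of size $a$. Let $\sigma$ be the lag of the next leader minus $q_L$, and let $\hat a$ be the size of the next avalanche. Then (4) gives
$$w_k'=w_k+h(\zeta_k)-h(a-1), \tag{6}$$
$$\sigma'=Q\sigma+\mu\hat a+h(a-1)-h(\hat a-1). \tag{7}$$
A proposed division into avalanches is the actual one if all $\sigma$ and all slacks of followers are positive.

Next we construct the carrier as a solution of (4). Choose $\eta\in(0,1)$ with $c_*(1\pm\eta)\in[c_-,c_+]$ and an integer $Z>4\mu/\eta$. Set
$$M=10Z+2,\qquad D=2Z,\qquad G=3D,\qquad v=\frac1{2T}.$$
Let $\chi$ be the trapezoidal function equal to $1$ on $[-\frac1{16},\frac1{16}]$ and to $0$ outside $(-\frac18,\frac18)$. We take
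$$h(\zeta)=-H\min\Big(\frac\zeta Z,1\Big)+v\Big[\chi(\zeta-M+1)+\tfrac12\chi\big(4(\zeta-M+5)\big)-\sum_{k=2}^6\alpha_k\,\chi\big(\zeta-M+k-\tfrac14\big)\Big], \tag{8}$$
where $H$ is slightly larger than $\mu$ and $\alpha_k\in[-\frac12,1]$. For large $T$ we have $h\le0$, and $h$ has Lipschitz constant at most $\eta/2$. The first term lets a large cluster capture single neurons behind it. The second makes a cluster of size $M$ slowly lose its front. (Escape from the front of a cluster and return at its rear also occurs in the model of [11].)

The carrier consists of identical *episodes* $(j,g)\in\mathbb Z^2$, where $j$ labels the cell. Episode $(j,g)$ occupies the rounds $gT-j+s$ with $0\le s<T$, and its local site $k$ is the site $jM+5g+k$. We require
$$q_{k+M}(t)=q_k(t+1)+\kappa M,\qquad q_{k+5}(t+T)=q_k(t)+5\kappa. \tag{9}$$
Since $N=nM+5m$ and $n=1+mT$, these symmetries imply $q_{k+N}(t)=q_k(t+1)+\kappa N$. The carrier therefore defines a single sequence $\bar x_k$ indexed by the spikes.

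In local coordinates, the desired avalanches are as follows.

- At $s=0$, sites $1,\dots,4$ fire singly and sites $5,\dots,M$ fire together.
- For $s_i\le s<s_{i+1}$, where $s_0=1\le s_1<\dots<s_5<s_6=T$, the main avalanche consists of the sites $6,\dots,M+i$.
- From $s=1$ on, sites $1,\dots,5$ fire singly until cell $j-1$ captures them.

The captured sites $M+1,\dots,M+5$ are the sites $1,\dots,5$ of episode $(j+1,g)$, which runs one round ahead. We call $s<s_5$ the *fast phase* and $s\ge s_5$ the *slow phase*.

We treat the leaders first. At $s=0$ prescribe
$$(q_2,\dots,q_6)=q_1+\tfrac v{10}(1,2,3,4,2). \tag{10}$$
Sites $1,\dots,5$ then have increasing lags, and site 6 follows site 5 with slack $v/5$. By (6) this slack becomes $-3v/10$, so site 6 leads at $s=1$.

For given capture times $s_i$, Eq. (4) now determines the lags of all leaders from $q_1(0)$, independently of the $\alpha_k$. The lag $q_6(T)$ is affine in $q_1(0)$ with slope $Q^T$. Hence the condition $q_6(T)=q_1(0)+5\kappa$ has a unique solution. As $T\to\infty$ it tends to $q_*=(\mu M+H)/(1-Q)$.

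We choose the capture times in this limit, where $v=0$ and $q_1(0)=\dots=q_6(0)=q_*$. The value of $\sigma$ behind the main avalanche starts at $Q\kappa M-(H-\mu)>0$ and obeys
$$\sigma'=Q\sigma-(H-\mu).$$
Let $s_1$ be the first time at which it is nonpositive. Site $M+1$ is then captured, with slack less than $H-\mu$. By (7) and $h\le0$, a nonnegative $\sigma$ behind a single spike is at least $\mu$ one round later. So the new $\sigma$ behind the main avalanche is at least $\mu-(H-\mu)\ge\mu/2$. Repeating this defines $s_2,\dots,s_5$, and the differences $s_{i+1}-s_i$ diverge as $H\downarrow\mu$. We fix $H<\mu+\frac12$ so close to $\mu$ that
$$Z(1-H/Z)^{s_{i+1}-s_i}<\tfrac1{100},\qquad i=1,\dots,4. \tag{11}$$

We can also exclude ties $\sigma=0$. For fixed earlier capture times and $s\ge1$, the coefficient of $H$ in $q_6(s)$ is $1/(1-Q)$. In the lag of a waiting site it is at most $Q^s/(1-Q)$. Ties therefore occur for only countably many $H$, which we avoid.

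These finitely many strict inequalities persist for large $T$, with the same $s_i$. All remaining $\sigma$ stay positive by (7), because they follow a single spike or separate two avalanches of size $M$.

We turn to the followers, with all estimates taken as $T\to\infty$. A captured neuron starts with positive slack. While it is last in its avalanche, its overshoot equals its slack, and (6) gives
$$Z-w'=(1-H/Z)(Z-w)+O(v).$$
By (11), each of the first four captured neurons has slack within $\frac1{100}+o(1)$ of $Z$ when the next arrives. The fifth stays last throughout the slow phase and reaches slack $Z+o(1)$. Once a neuron is no longer last, its overshoot exceeds $Z$, where $h=-H+O(v)$. Its slack then changes by only $O(v)$ in each fast phase, including the changes of leader.

In the slow phase we call site $k+5$ *position* $k$, since it is site $k$ of the next episode. Let $\omega_k=\frac12\lfloor(k-2)/5\rfloor$. Positions $M-5,\dots,M-1$ begin the slow phase with slack near $Z=\omega_k+\frac12$.

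Suppose a position $7\le k\le M-1$ begins with slack within $\frac1{50}$ of $\omega_k+\frac12$. Its overshoot then stays in $(Z,M-6+\frac1{50}]$, where $h=-H$. Its slack falls by exactly $v$ per round, or $\frac12+O(v)$ in total. Since $\omega_{k-5}=\omega_k-\frac12$, we can follow each neuron through its boundedly many episodes in the cell. We conclude that every position $2\le k\le M-1$ begins the slow phase with slack within $\frac1{50}$ of $\omega_k+\frac12$.

In the fast phase, every overshoot is within $\frac1{50}$ of a multiple of $\frac12$ or is at most $Z+\frac1{50}$. Thus no neuron meets the terms containing $\alpha_k$ until it reaches one of the positions $2,\dots,6$.

It remains to steer these five positions to the values (10). By (6) and (8), position $k$ obeys
$$w'=w-vf_k(w),\qquad f_k(w)=1+\alpha_k\chi(w-\tfrac14)-\tfrac12\delta_{k5}\,\chi(4w)\in[\tfrac12,2].$$
Its starting value $w_0$ is within $\frac1{50}$ of $\frac12$ and is independent of all $\alpha$. It reaches zero after $v^{-1}\big(\int_0^{w_0}dw/f_k+o(1)\big)$ rounds, whereas the slow phase lasts $v^{-1}(\frac12+o(1))$ rounds.

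For $\alpha_k=1$ the integral is at most $\frac12+\frac1{50}+\frac1{32}-\frac1{16}<\frac12$. For $\alpha_k=-\frac12$ it is at least $\frac12-\frac1{50}+\frac18>\frac12$. By continuity, some $\alpha_k$ gives exactly the final value required by (10). One round earlier the slack is larger by $v$, or by $v/2$ for $k=5$, and is therefore still positive. This completes the carrier.

We need three of its properties.

(i) It has finitely many different overshoots, and all inequalities that define its avalanches are strict.

(ii) It satisfies $q_{k+1}-q_k>-1$. This holds between avalanches and at capture. It is preserved within an avalanche because $\zeta+h(\zeta)$ is strictly increasing.

(iii) Each position $2\le k\le M-1$ has at least $T/4-1$ *private* overshoots, each of which occurs at only one site and time of an episode. They are the overshoots taken while its slack lies in $(\omega_k+\frac18,\omega_k+\frac38)$. Indeed, the slack falls in positive steps of at most $1/T$, and the numbers $M-k+\omega_k$ are distinct multiples of $\frac12$ greater than $Z$.

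We now let the carrier transport data. Write $x=\bar x+\lambda\xi$ with $\lambda$ small. To each overshoot $\bar\zeta$ of the carrier assign a map $\psi$ with $\psi(0)=0$ and slopes in $[1-\eta,1+\eta]$. Replace $h$ by the function $\tilde h$ that satisfies
$$\tilde h(\bar\zeta-\lambda z)=h(\bar\zeta)+\lambda\big(z-\psi(z)\big),\qquad |z|\le2C, \tag{12}$$
is linear between these windows, and is constant beyond the last. The constant $C$ is chosen below. As $\lambda\to0$, the connecting slopes tend to chord slopes of $h$. Hence $\tilde h$ has Lipschitz constant at most $\eta$ for small $\lambda$.

If $|\xi|\le C$ and $\lambda$ is small, the avalanches are unchanged by (i), and (4) becomes
$$\xi_{k+N}=Q\xi_L+\psi_k(\xi_k-\xi_L). \tag{13}$$
Here $\psi_k$ is the map assigned to the carrier overshoot of spike $k$. For now we study (13) as a recursion in its own right, with the avalanches of the carrier and an error of at most $\delta$ in each step.

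Let $\psi$ be the identity except at private overshoots. During its slow phase, position $k$ can then be subjected to any prescribed piecewise linear map $\Psi_k$ with finitely many pieces, positive slopes and $\Psi_k(0)=0$. To see this, put
$$\Psi^{(l)}(z)=\int_0^z(\Psi_k')^{l/l_0},\qquad 0\le l\le l_0 .$$
The maps $\Psi^{(l)}\circ(\Psi^{(l-1)})^{-1}$ compose to $\Psi_k$. Their slopes are $(\Psi_k')^{1/l_0}$, which lie in $[1-\eta,1+\eta]$ for large $l_0$. By (iii) there are enough private overshoots for these maps if $T$ is large.

At $s=0$ put $\ell=\xi_1$ and $z_k=\xi_k-\ell$. We call $\ell,z_2,\dots,z_6$ the *registers* of the episode. Site 5 leads site 6 for exactly one round. By (13), site 6 therefore has $\xi_6=-Q^{s-1}y$ for $s\ge1$, where
$$y=(1-Q)z_5-z_6-Q\ell .$$
Until its capture, site $M+i$ has $\xi=Q^{s+1}(\ell^++z_i^+)$, where $+$ refers to episode $(j+1,g)$ and $z_1^+=0$. It joins with deviation $Q^{s_i-1}I_i$ relative to the leader, where
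$$I_i=y+Q^2(\ell^++z_i^+).$$

At the entry positions we choose the amplifiers $\Psi_{M-5+i}(z)=KQ^{1-s_i}z$ for $i=1,\dots,4$. At the other positions $k\ge7$ we choose the identity. Sites already in the cluster obey $z_k(g+1)=\Psi_k\big(z_{k+5}(g)-z_6(g)\big)$. Following each captured neuron to the front, we obtain, up to errors $O(\delta)$ and with $j$ suppressed,
$$\begin{aligned}
z_{i+2}(g+D)&=\Psi_{i+2}\Big(KI_i(g)-\sum_{l=1}^{D-1}z_6(g+l)\Big),\qquad i=1,\dots,4,\\
z_2(g+D+1)&=\Psi_2\Big(Q^{s_5-1}I_5(g)-\sum_{l=1}^{D}z_6(g+l)\Big),\\
\ell(g+1)&=-Q^{T-1}y(g).
\end{aligned} \tag{14}$$
Every $\Psi_k$ is increasing. However, $y$ contains the difference of two of them, and this difference can implement an arbitrary rule.

To specify the rule, note that episode $(j,g)$ begins at spike $1+i\Pi$ with $i=gn-jm$. Thus $(j+n,g+m)$ is the same episode as $(j,g)$, and $j\equiv iT \pmod n$. Call $\nu=\lceil i/n\rceil$ its *level*. The neighbor $(j+1,g)$ has level $\nu$ or $\nu-1$. A counter absorbs this irregularity.

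Let $p=3|\mathcal A|$, and let $Y(j,g)\in\{1,\dots,p\}$ encode the pair
$$\big(S_j(\lfloor\nu/3D\rfloor),\ \lfloor\nu/D\rfloor \bmod 3\big),$$
with $S_j(t)=S_j(0)$ for $t<0$. Put
$$P(j,g)=Y(j,g)+pY(j+1,g-D).$$
Define $\Phi:\{1,\dots,p+p^2\}\to\{1,\dots,p\}$ as follows. On $Y+p\hat Y$ it advances the counter of $Y$. If that counter was 2, it also replaces the symbol $S$ of $Y$ by $F(S,\hat S)$, where $\hat S$ is the symbol of $\hat Y$. On arguments up to $p$ it is arbitrary.

When the counter equals 2, the levels $\nu$, $\nu-D$ and $\nu-D-1$ belong to the same step of the automaton. Hence
$$Y(j,g+D)=\Phi\big(P(j,g)\big)\qquad\text{for }\nu\ge0. \tag{15}$$
The *ideal* registers of episode $(j,g+D)$ are
$$\ell=z_2=0,\quad z_3=z_4=\frac{pY(j,g)}{Q^2},\quad z_5=\frac{pP(j,g)+Y(j,g+D)}{1-Q},\quad z_6=pP(j,g). \tag{16}$$
If all registers are ideal, then $y=I_1=I_2=Y$ and $I_3=I_4=P$ in every episode.

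Errors are removed by rounding, as is customary in robust analog simulation [12]. Let $\tau=(1-Q)/400$. Let $C_0$ bound all registers and all $I_i$ whenever the registers are within $1$ of ideal values, and set $K=DC_0/\tau$.

For each integer $1\le d\le p+p^2$, let $\Psi_3,\Psi_4,\Psi_5,\Psi_6$ map the interval $[K(d-\frac14),K(d+\frac14)]$ to within $\tau/2$ of
$$\frac{pd}{Q^2},\qquad \frac{pd}{Q^2},\qquad \frac{pd+\Phi(d)}{1-Q},\qquad pd,$$
respectively. Such maps exist because each of the four sequences is positive and strictly increasing in $d$. Let $\Psi_2$ be linear with $\Psi_2((D+1)C_0)=\tau/2$. None of these choices depends on $T$. We now fix $T$ so large that all earlier requirements hold and $Q^{T-1}C_0\le\tau/2$. We then fix $\delta$ so that the errors in (14) are at most $\tau/2$.

Suppose that all earlier registers are within $\tau$ of ideal. Then $I_1,\dots,I_4$ are within $4\tau$ of ideal. The arguments of $\Psi_3,\dots,\Psi_6$ in (14), divided by $K$, are therefore within $5\tau<\frac14$ of the correct integers. By (14)–(16), the new registers at any level $\nu\ge D$ are again within $\tau$ of ideal.

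To start this induction, overwrite the registers by their ideal values at all levels $\nu<D$, keeping $z_7,\dots,z_M$, and compute everything else from (13). Each $\xi_k$ is a fixed Lipschitz function of boundedly many registers and errors. This procedure is thus well defined, and it gives $|\xi_k|\le C$ for a constant $C$ independent of $\lambda$ and $N$. We use this $C$ in (12) and fix a sufficiently small $\lambda$.

Finally, mollify $\tilde h$ and subtract its value at zero, changing it by at most $\lambda\delta/2$ in total. The result defines the admissible profile $r(\zeta)=c_*(\zeta+\tilde h(\zeta))$.

We can now return to the finite network. Let $k_0$ be the first spike of episode $(0,D)$, which comes after all overwritten spikes. Take $x_{k_0},\dots,x_{k_0+N-1}$ from the error-free solution just constructed, and assign the initial values
$$V_k=(X_k-W_{k_0})e^{-\beta k_0}.$$
For large $N$ these increase from $V_{k_0}=1$, by (ii). By (3) and (5), the last of them is at most $e^{-b}-\beta(\sigma+O(\lambda+\beta))<e^{-b}$, where $\sigma>0$ is the carrier value in front of spike $k_0$. They thus define a state of the network. Changing the potentials other than the first by at most $\rho/N$ changes each $x_k$ by $O(\rho)$, which is an allowed error for small $\rho$.

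Proceed by induction over avalanches. As long as $|\xi|\le C$, property (i) and Eq. (5) show that the next true avalanche is that of the carrier. This uses only spikes up to $L+M<L+N$, whose values are already known. The exact update (3) then agrees with (13) up to $\delta/2+O(\beta/\lambda)$, which is at most $\delta$ for large $N$. So the bound on $\xi$ and the accuracy of the registers persist forever.

By (5), the time between local spikes 2 and 3 at $s=0$, multiplied by $N$, equals
$$\frac{|b|\varepsilon}{e^{-b}-1}\Big(\frac v{10}+\lambda(z_3-z_2)\Big)+O(1/N).$$
By (16), it lies in one of $p$ fixed disjoint compact intervals, which identifies the value of $Y$ in the same cell $D$ levels earlier. Renumbering spike $k_0$ as spike 1 lowers all levels by $D$ and gives (2). This proves (A).

For (B) we replace rounding by stretching in one register and use a covering argument (cf. [13]). Take $p=2$ and an arbitrary array $Y$, with ideal registers (16). Keep all maps except $\Psi_5$, for which we now require
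$$\Psi_5\big(K(d-\tfrac{1-Q}{40})\big)=\frac{pd+1}{1-Q}-\frac1{10},\qquad \Psi_5\big(K(d+\tfrac{1-Q}{40})\big)=\frac{pd+p}{1-Q}+\frac1{10}.$$
These values are again increasing. Run the construction, including the exact finite-$N$ updates, but overwrite every $z_5$ by its ideal value plus $\theta(j,g)$. The numbers $\theta\in[-\frac1{20},\frac1{20}]$ are unknowns at the levels $0,\dots,\nu_0$ and vanish at all other levels.

The arguments of $\Psi_3,\dots,\Psi_6$ in (14), divided by $K$, are within $5\tau$ of the correct integer plus $(1-Q)\theta(j,g)$. The other registers therefore stay within $\tau$ of ideal, as before.

Let $\mathcal E(j,g)$ be the computed value of $z_5(j,g+D)$ minus the value that overwrites it. It is continuous in the unknowns. Since $\frac{1-Q}{20}-5\tau>\frac{1-Q}{40}$, it is negative if $\theta(j,g)=-\frac1{20}$ and positive if $\theta(j,g)=\frac1{20}$.

The Poincaré–Miranda theorem [14] states that a continuous map from a cube in $\mathbb R^d$ to $\mathbb R^d$ has a zero if each component has opposite signs on the corresponding pair of faces. At such a zero, overwriting changes nothing at the levels $D,\dots,\nu_0+D$. We obtain a true orbit segment that reads out $Y$ at the levels $1,\dots,\nu_0$. As $Y$ and $\nu_0$ are arbitrary, (B) follows.

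The converse (C) follows directly from the exact update (3). Suppose first that $r'\le c<c_*$. For a follower $k$ in an avalanche of size $a$, the mean value theorem and $0\le\zeta_k\le a-1$ give
$$Q(X_{k+N}-X_{L+N})\le\Lambda c\,e^{\beta a}(X_k-X_L).$$
The size bound in (C) says that $\Lambda ce^{\beta a}\le1$. Hence $Q(W_{k+N}-W_{L+N})\le W_k-W_L\le0$, and followers remain followers.

Suppose instead that $r'\ge c_*$. Let $\hat L=E+1$ be the leader after the avalanche containing $k$, and put $d=E-k\le\zeta_k$. Using $W_{\hat L}>W_L$ and $\zeta/\Lambda\le r(\zeta)\le\zeta$ in (3), we find
$$Qe^{-\beta\hat L}\big(W_{\hat L+N}-W_{k+N}\big)>\Lambda(e^\beta-1)+\Lambda\big(1-e^{-\beta d/\Lambda}\big)-\big(1-e^{-\beta(d+1)}\big).$$
Since $\Lambda(1-e^{-\beta d/\Lambda})\ge1-e^{-\beta d}$, the right side is at least $\mu\beta>0$. By induction, $W_{\hat L+N}$ exceeds all $W_k$ with $N<k<\hat L+N$. After a finite initial stretch, leaders therefore remain leaders.

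In both cases the set of leading neurons eventually changes monotonically from round to round, and so becomes constant. From then on each overshoot obeys
$$e^{-\beta\zeta'}=e^{-\beta(a-1)}+\Lambda e^\beta\big(e^{-\beta r(\zeta)}-e^{-\beta r(a-1)}\big).$$
This is a fixed nondecreasing map, so the bounded sequence of overshoots converges. Each leader obeys $x_{L+N}=Qx_L+\mathrm{const}$ and converges as well. Hence all $x_k$, and with them all potentials, converge when sampled once per round. This proves (C).

The proofs explain the special role of $c_*$. Inside a bounded avalanche of a large network, a small difference of potentials is multiplied by approximately $r'/c_*$ per round. At the critical slope a cluster is therefore a lossless memory. Slightly larger slopes amplify its content, slightly smaller slopes erase errors, and a change of leader subtracts one stored value from the others. Communication requires clusters both to split and to merge, and for bounded avalanches a slope bounded away from $c_*$ excludes one of the two.

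In summary, the point at which sequential desynchronization ends is a limit of resets that make the homogeneous network a universal parallel computer. The result has clear limits. The profiles are designed, the data occupy spike-time differences of order $1/N$, and we prove nothing about typical initial states. The exact locality (3) relies on the logarithmic rise function. It remains open whether other rise functions allow the same behavior, and whether an exactly linear reset can compute by means of avalanches whose size is proportional to $N$.

---

[1] W. Maass, Neural Comput. **8**, 1 (1996).

[2] V. S. Sharma and P. Srivastava, arXiv:2006.08266.

[3] F. Schittler Neves and M. Timme, Phys. Rev. Lett. **109**, 018701 (2012).

[4] R. Zillmer, R. Livi, A. Politi, and A. Torcini, Phys. Rev. E **74**, 036203 (2006).

[5] C. Kirst, T. Geisel, and M. Timme, Phys. Rev. Lett. **102**, 068101 (2009); arXiv:0810.2749.

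[6] R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. **50**, 1645 (1990).

[7] C. Kirst and M. Timme, SIAM J. Appl. Math. **70**, 2119 (2010).

[8] J. Albert and K. Culik II, Complex Systems **1**, 1 (1987).

[9] M. R. Garey and D. S. Johnson, *Computers and Intractability* (Freeman, 1979).

[10] F. T. Arecchi, G. Giacomelli, A. Lapucci, and R. Meucci, Phys. Rev. A **45**, R4225 (1992).

[11] L. Lücken and S. Yanchuk, arXiv:1101.4487 and arXiv:1103.6154.

[12] D. S. Graça, M. L. Campagnolo, and J. Buescu, Adv. Appl. Math. **40**, 330 (2008).

[13] P. Zgliczyński and M. Gidea, J. Differential Equations **202**, 32 (2004).

[14] W. Kulpa, Amer. Math. Monthly **104**, 545 (1997).
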